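# HARDNESS AND EXACT SOLVABILITY OF THE DIRECTED MINIMUM STEINER CYCLE PROBLEM UNDER THE RELAXED TRIANGLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum Steiner cycle problem asks for a cheapest simple cycle through $k$ given terminals in a weighted complete graph with $n$ vertices. Steinová proved that, for every fixed $k\ge4$, the directed problem has no polynomial approximation ratio unless $P=NP$. She asked for which cost functions the hardness sets in. We answer this in terms of the β-relaxed triangle inequality, for every fixed $k\ge2$. For all constants $0\le\alpha'<\alpha$, approximation within $n^{\alpha'}$ is NP-hard already when $\beta=n^{\alpha}$. Our main result is a deterministic algorithm that finds an *optimal* cycle in time $n^{O(\beta^a)}$, where $a$ depends only on $k$. Hence the problem is in P for every constant $\beta$. Under the exponential time hypothesis, it is not NP-hard for $\beta=n^{o(1)}$, so the range of our hardness result is best possible. Under the same hypothesis, no constant ratio can be achieved in time $2^{o(\beta)}n^{O(1)}$.

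**Keywords:** Steiner cycle, directed graphs, relaxed triangle inequality, inapproximability, disjoint paths

**Mathematics Subject Classification 2000:** 68Q17, 68Q25, 68W25

## 1 INTRODUCTION

The difficulty of the *traveling salesman problem* (TSP) depends strongly on its cost function. Arbitrary costs rule out any reasonable approximation, while the triangle inequality permits a constant ratio even in directed graphs [13]. The *β-relaxed triangle inequality* $c(u,v)\le\beta(c(u,w)+c(w,v))$ interpolates between these extremes. For undirected TSP, it leads to ratios such as $\beta^2+\beta$ [3], $4\beta$ [4] and $\frac34(\beta^2+\beta)$ [11].

We study the *minimum Steiner cycle problem* (SCP), in which the cycle must visit $k$ terminals and may visit any other vertex at most once. The main theorem of Steinová [12] states that, unless $P=NP$, directed SCP with a fixed number $k\ge4$ of terminals has no polynomial approximation ratio. For metric costs and fixed $k$, the problem is in P. The paper [12] asks where the transition occurs, and it leaves the directed case open for every $\beta>1$. We are not aware of a later result on this case.

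The closest recent work concerns disjoint paths between a fixed number of pairs. Zhao and Xiao [14] minimize the total length of such paths in polynomial time in undirected graphs, which also solves undirected SCP for fixed $k$. In directed graphs, Amiri [1], Cao, Qi and Wang [5], and Lochet, Ramanujan and Saurabh [10] give polynomial algorithms for the case that each path must be a shortest path. These algorithms do not cover our problem. Already for $k=\beta=2$, a part of the optimal cycle can exceed the distance between its ends by an unbounded factor (see Section 4.2).

We prove the following for directed graphs and every fixed $k\ge2$.

- The inapproximability theorem of [12] persists when $\beta=n^\alpha$, for any constant $\alpha>0$, with every ratio $n^{\alpha'}$, $0\le\alpha'<\alpha$ (Theorem 1). Large values of $\alpha$ give back the original theorem.
- An optimal cycle can be found in time $n^{O(\beta^a)}$, where $a=4\lceil\log_2 4k\rceil$ (Theorem 3). This is polynomial for every constant $\beta$. Under the exponential time hypothesis (ETH), it also shows that the bound $n^\alpha$ above cannot be replaced by any bound $n^{o(1)}$.
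- Under ETH, even a constant ratio cannot be achieved in time $2^{o(\beta)}n^{O(1)}$ (Theorem 1). The ratio $\beta^{\lceil\log_2 4k\rceil}$ is achievable in polynomial time for all $\beta$ (Theorem 2).

The lower bounds are a padded refinement of the reduction in [12]. The main work lies in the exact algorithm, which uses three known ideas. Shortcutting by Hall's theorem is due to An, Kleinberg and Shmoys [2]. Choosing a radius by averaging is standard in region growing [8]. Storing one cheapest partial solution for each region defined by distances appears in [14]; compare also the guillotine cuts of [10]. The new ingredient is a decomposition of the optimal cycle that does not require its subpaths to be nearly shortest.

Section 2 introduces the notation. We prove the lower bounds in Section 3 and present the algorithms in Section 4. Section 5 summarizes the results.

## 2 PRELIMINARIES

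Let $G=(V,E)$ be a complete directed graph with $n$ vertices and costs $c:E\to\mathbb Q^+$. We put $c(v,v)=0$, and we write $c(X)$ for the total cost of the edges of $X$. Paths and cycles are directed and simple. A path may consist of one vertex, and a cycle has at least two. *Disjoint* always means vertex-disjoint. The minimum cost of a path from $u$ to $v$ is denoted by $d(u,v)$. If only vertices of a set $U$ may be used, we write $d_U(u,v)$.

A *Steiner cycle* contains all $k\ge2$ terminals, and $OPT$ is the minimum cost of such a cycle. As in [12], the problem with a fixed number $k$ of terminals is called $k$-SCP. Its restriction to costs with
$$c(u,v)\le\beta\,(c(u,w)+c(w,v))\qquad\text{for all }u,v,w\in V$$
is called $k$-$\Delta_\beta$SCP. Here $\beta\ge1$ may depend on $n$. The least valid $\beta$ can be computed from the input. Running times are stated up to a factor polynomial in the input length.

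ETH asserts that, for some $\varepsilon>0$, 3SAT with $N$ variables cannot be solved in time $O(2^{\varepsilon N})$.

The following bound is well known.

**Lemma 1.** If a path $Q$ from $u$ to $v$ has $m\ge1$ edges, then $c(u,v)\le\beta^{\lceil\log_2m\rceil}c(Q)$.

**Proof.** The case $m=1$ is trivial. Otherwise, split $Q$ into two paths with at most $\lceil m/2\rceil$ edges each, apply induction to both, and use the relaxed triangle inequality once. □

## 3 HARDNESS OF DIRECTED $k$-$\Delta_\beta$SCP

We reduce from the same problem as [12].

**Definition 1.** An instance of D-2VDP consists of a directed graph and distinct vertices $s_0,t_0,s_1,t_1$. It is a yes-instance if there are two disjoint paths, one from $s_0$ to $t_0$ and one from $s_1$ to $t_1$.

**Lemma 2** ([6, 7])**.** D-2VDP is NP-complete. Under ETH, it cannot be solved in time $2^{o(m)}$ on graphs with $m$ vertices.

The second statement combines the reduction of [6], whose size is linear in the length of the formula, with the sparsification lemma of [7].

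**Lemma 3.** Fix $k\ge2$. Given an instance of D-2VDP with $m$ vertices and integers $n\ge m+k$ and $W\ge2$, we can construct an $n$-vertex instance of $k$-$\Delta_{W/2}$SCP in time polynomial in $n$ and $\log W$. It has $OPT<m+k$ for a yes-instance and $OPT>W$ for a no-instance.

**Proof.** Delete the edges entering $s_0$ or $s_1$ and the edges leaving $t_0$ or $t_1$. This does not change the answer. Add the edge $(t_0,s_1)$ and a path $t_1z_1\dots z_{k-2}s_0$ through $k-2$ new vertices. Add isolated vertices until there are $n$ vertices. Give cost $1$ to the edges now present and cost $W$ to all other ordered pairs. The terminals are $s_0,s_1,z_1,\dots,z_{k-2}$. The relaxed triangle inequality holds because $W=\frac W2(1+1)$.

Two disjoint paths, together with the added edges, form a Steiner cycle of cost at most $m+k-2$. Conversely, a Steiner cycle of cost at most $W$ uses only edges of cost $1$. It must enter $s_1$ from $t_0$, and it must enter $s_0$ along the added path from $t_1$. Removing these edges and the vertices $z_i$ leaves the two required paths. □

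**Theorem 1.** Let $k\ge2$ be fixed, and consider directed $k$-$\Delta_\beta$SCP.

(a) For all constants $0\le\alpha'<\alpha$, approximation within $n^{\alpha'}$ is NP-hard for $\beta=n^\alpha$.

(b) Under ETH, no algorithm with a constant ratio runs in time $2^{o(\beta)}n^{O(1)}$. Moreover, no such algorithm runs in polynomial time for $\beta=(\log_2n)^{1+\alpha}$, where $\alpha>0$ is any constant.

**Proof.** By Lemma 3, an algorithm with ratio $\rho$ decides D-2VDP whenever $W\ge\rho(m+k)$.

For (a), we may increase $\alpha'$ so that it is rational and still below $\alpha$. Fix a positive integer $j\ge1/(\alpha-\alpha')$, and take $n=(m+k)^j$ and $W=\lceil n^{\alpha'}\rceil(m+k)$. Then $n$ is polynomial in $m$, and $W/2\le n^{\alpha'}n^{\alpha-\alpha'}=n^\alpha$.

For (b), take $W=\lceil\rho\rceil(m+k)$. With $n=m+k$ and $\beta=W/2$, time $2^{o(\beta)}n^{O(1)}$ is $2^{o(m)}$. For the second claim, we may decrease $\alpha$ to a positive rational and take $n=m+k+2^{\lceil W^{1/(1+\alpha)}\rceil}$. Then $W/2\le(\log_2n)^{1+\alpha}$ and $n^{O(1)}=2^{o(m)}$. Both cases contradict Lemma 2. □

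For fixed $\alpha$, the instances in (a) have length $O(n^2\log n)$. Choosing $\alpha'$ large therefore gives the theorem of [12], now for all $k\ge2$. For unrestricted costs, the extension to two terminals is already implicit in [6]. Using two cost values with ratio $2\beta$ is a standard device; see, e.g., [9].

## 4 ALGORITHMS FOR DIRECTED $k$-$\Delta_\beta$SCP

Throughout this section, let
$$\gamma=\beta^{\lceil\log_2 4k\rceil}\qquad\text{and}\qquad g=\lceil k\gamma\rceil .$$

### 4.1 Separating Paths

We first adapt the shortcutting argument of [2] to paths with prescribed ends.

**Lemma 4.** Suppose that at most $k$ paths are given, and let $A$ be the set of their end vertices. In polynomial time, we can skip inner vertices so that no remaining inner vertex belongs to $A$ or to two paths. The cost of each path grows by a factor of at most $\gamma$.

**Proof.** For each path, list its inner vertices outside $A$ in order. Divide the list into consecutive blocks of $k$ vertices, leaving fewer than $k$ vertices at its end. Every vertex lies in at most $k$ blocks, so any $j$ blocks contain at least $j$ distinct vertices. By Hall's theorem, the blocks have distinct representatives, which a matching algorithm finds.

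Each path keeps its ends and the representatives of its own blocks. Between two consecutive kept vertices, we skip at most $2k-2$ listed vertices and at most $2k-2$ vertices of $A$. Thus each new edge replaces fewer than $4k$ edges, and Lemma 1 applies. □

**Theorem 2.** For fixed $k\ge2$, directed $k$-$\Delta_\beta$SCP has a $\gamma$-approximation algorithm whose running time is polynomial and independent of $\beta$. For $k=2$, its ratio is at most $\beta^2$.

**Proof.** Choose the cyclic order of the terminals that minimizes the sum of the distances between consecutive terminals. This sum is at most $OPT$. Applying Lemma 4 to the corresponding shortest paths gives a Steiner cycle. If $k=2$, no inner vertex belongs to $A$, so each new edge replaces at most three edges. □

### 4.2 The Structure of an Optimal Cycle

An optimal cycle need not follow nearly shortest paths. Take $V=\{0,\dots,m\}$ with terminals $0$ and $m$. Let $c(i,j)=m^2(j-i)^2$ for $i<j$, and let $c(i,j)=(i-j)^2$ for $i>j$. Since $\sqrt c$ satisfies the triangle inequality, we can take $\beta=2$. The cycle $0,1,\dots,m$ costs $m^3+m^2$. Every other Steiner cycle pays at least this much for its increasing edges alone. Hence the unique optimum contains the edge $(m,0)$ of cost $m^2$, although $d(m,0)=m$. The short route is occupied by a more expensive part of the cycle. For this reason, we shall always reroute all parts of the cycle that meet a given set at the same time.

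To break ties, number the edges $e_1,e_2,\dots$ and give each edge set $F$ the *weight*
$$\Bigl(c(F),\ \sum_{e_j\in F}2^j\Bigr).$$
Weights are compared lexicographically. They are additive, and different edge sets have different weights. Let $Z$ be the lightest Steiner cycle; it has cost $OPT$. Deleting the edges of $Z$ that enter terminals leaves disjoint paths $P_1,\dots,P_k$. Each of them starts at a terminal and contains no other terminal.

The *pattern* of a system of disjoint paths is the set of their pairs (first vertex, last vertex).

**Lemma 5.** Let $\mathcal Q$ be a system of disjoint subpaths of $P_1,\dots,P_k$. Among the systems that have the same pattern and use no vertex of $Z$ outside $\mathcal Q$, the system $\mathcal Q$ is the unique lightest one.

**Proof.** Substituting another such system for $\mathcal Q$ in $Z$ gives a different cycle. A terminal on $\mathcal Q$ is the first vertex of one of its paths, so no terminal is lost. The new cycle is therefore heavier than $Z$. □

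For $U\subseteq V$, let $T_i(U)$ be the subpath of $P_i$ from its first to its last vertex in $U$. It is empty if $P_i$ avoids $U$. Put
$$L(U)=\sum_{i=1}^k c(T_i(U)),\qquad U^+=U\cup\bigcup_{i=1}^kV(T_i(U)).$$
The function $L$ is monotone under inclusion. The *pieces* of $U$ are the maximal subpaths of $P_1,\dots,P_k$ with all vertices in $U$.

The next lemma cuts any set so that few edges cross the cut and $L$ decreases on both sides. The decrease survives a small enlargement of either side.

**Lemma 6.** For every $U\subseteq V$, there are a function $h:U^+\to\mathbb R$ and a number $r$ with the following properties.

(a) $h(v)\le h(u)+c(u,v)$ for all $u,v\in U^+$.

(b) At most $7g$ edges of $T_1(U),\dots,T_k(U)$ have one end with $h\le r$ and the other with $h>r$.

(c) Let $\sigma\ge0$ and $U'\subseteq U$. If $h\le r+\sigma$ on all of $U'$, or $h\ge r-\sigma$ on all of $U'$, then
$$L(U')\le\Bigl(1-\frac1{3g}\Bigr)L(U)+\sigma .$$

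**Proof.** If $L(U)=0$, take $h=0$ and $r=0$. Assume that $L(U)>0$.

For each nonempty $T_i(U)$, let $a_i$ and $b_i$ be its first and last vertex, and take a shortest path from $a_i$ to $b_i$ inside $U^+$. Lemma 4 turns these paths into disjoint paths inside $U^+$ with the same ends. Every vertex of $Z$ in $U^+$ lies on some $T_i(U)$. Hence Lemma 5 gives
$$L(U)\le\gamma\sum_i d_{U^+}(a_i,b_i).$$
Fix an index $i$ for which $D=d_{U^+}(a_i,b_i)\ge L(U)/g$. Define $h(v)=d_{U^+}(a_i,v)$. Property (a) is immediate.

An edge $(u,v)$ *ascends* through $r$ if $h(u)\le r<h(v)$. By (a), the values $r$ for which this happens form a set of length at most $c(u,v)$. By averaging, there is an $r\in[D/3,2D/3]$ through which at most $3L(U)/D\le3g$ edges of the paths $T_j(U)$ ascend. On each path, the crossings in the opposite direction outnumber the ascents by at most one. This gives at most $6g+k\le7g$ crossings and proves (b).

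For (c), note that $T_j(U')$ is contained in $T_j(U)$ for every $j$. We claim that
$$c(T_i(U'))\le c(T_i(U))-D/3+\sigma .$$
If $T_i(U')$ is empty, this follows from $c(T_i(U))\ge D$. Otherwise, suppose first that $h\le r+\sigma$ on $U'$, and let $v$ be the last vertex of $T_i(U')$. The part of $T_i(U)$ after $v$ costs at least $h(b_i)-h(v)\ge D/3-\sigma$. If instead $h\ge r-\sigma$ on $U'$, let $v$ be the first vertex of $T_i(U')$. The part of $T_i(U)$ before $v$ costs at least $h(v)\ge D/3-\sigma$. The claim follows, and $D\ge L(U)/g$ gives (c). □

The cuts of Lemma 6 depend on the unknown cycle $Z$, and they are used only in the analysis. The algorithm works with a simpler family of sets. For $x,y\in V$ and $s\ge0$, define the *box* and the *lens*
$$B(x,y,s)=\{v: d(x,v)\le s\text{ and }d(v,y)\le s\},$$
$$Y(x,y,s)=\{v: d(x,v)+d(v,y)\le s\}.$$
There are at most $n^3$ nonempty boxes, and they can be listed in polynomial time. If $v\in Y(x,y,s)$, then every shortest path from $x$ to $v$ or from $v$ to $y$ lies in $Y(x,y,s)$, by the triangle inequality for $d$.

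We fix the parameters
$$\lambda=24g,\qquad\mu=144g^2,\qquad q=5\mu,\qquad\theta=1-\frac1{6g}.$$

**Definition 2.** Let $\delta>0$. A subpath $Q$ of some $P_i$, leading from $x$ to $y$, is *$\delta$-safe* if
$$c(Q)\le\delta\qquad\text{and}\qquad L\bigl(Y(x,y,\lambda\delta)\bigr)\le\mu\delta .$$

Thus a safe path is cheap, and the parts of $Z$ that could interfere with it are cheap as well.

**Lemma 7.** Every $\delta$-safe path $Q$ lies in a box $B$ with the following property. By deleting edges, the pieces of $B$ can be divided into at most $q$ paths in total, each of which is $\theta\delta$-safe.

**Proof.** Let $Q$ lead from $x$ to $y$. Put $Y=Y(x,y,\lambda\delta)$ and $T_i=T_i(Y)$. The paths $T_i$ have total cost at most $\mu\delta$.

*Choosing the box.* For every $s\in[\delta,2\delta]$, the box $B(x,y,s)$ contains $Q$ and is contained in $Y$. Its pieces are therefore subpaths of the $T_i$. Call an edge $(u,v)$ of these paths *critical* for $s$ if
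$$d(x,u)\le s<d(x,v)\qquad\text{or}\qquad d(v,y)\le s<d(u,y).$$
The values for which $(u,v)$ is critical form a set of length at most $2c(u,v)$. Hence some $s\in[\delta,2\delta]$ has at most $2\mu$ critical edges. Let $B=B(x,y,s)$.

Between two consecutive pieces of $B$ on the same $T_i$, there is a vertex $w\notin B$. If $d(x,w)>s$, a critical edge lies between the earlier piece and $w$. If $d(w,y)>s$, a critical edge lies between $w$ and the later piece. Thus $B$ has at most $k+2\mu$ pieces.

*Dividing the pieces.* Apply Lemma 6 to $Y$, obtaining $h$ and $r$. Delete from the pieces the at most $7g$ edges described in Lemma 6(b). Then scan each remaining path from its beginning. Whenever the next edge would raise the cost of the current part above $\theta\delta$, delete this edge and start a new part.

Each deletion in the scan can be charged to the finished part together with the deleted edge. These edge sets are disjoint, and each costs more than $\theta\delta$. So the scan makes at most $\mu/\theta\le2\mu$ deletions. The number of resulting paths is at most
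$$k+2\mu+7g+2\mu\le5\mu=q .$$

*Verifying safety.* Let $Q'$ be one of these paths, leading from $x'$ to $y'$. By construction, $c(Q')\le\theta\delta$. Put $Y'=Y(x',y',\lambda\theta\delta)$. Since $x',y'\in B$, every $v\in Y'$ satisfies
$$d(x,v)+d(v,y)\le d(x,x')+d(x',v)+d(v,y')+d(y',y)\le4\delta+\lambda\theta\delta=\lambda\delta .$$
Hence $Y'\subseteq Y$. The shortest paths from $x'$ to $v$ and from $v$ to $y'$ lie in $Y'$ and cost at most $\lambda\delta$. Summing Lemma 6(a) along them gives
$$h(y')-\lambda\delta\le h(v)\le h(x')+\lambda\delta .$$
The path $Q'$ contains no edge from Lemma 6(b), so either $h(x'),h(y')\le r$ or $h(x'),h(y')>r$. In both cases, Lemma 6(c) applies to $Y'$ with $\sigma=\lambda\delta$. We obtain
$$L(Y')\le\Bigl(1-\frac1{3g}\Bigr)\mu\delta+\lambda\delta=(\mu-24g)\delta=\mu\theta\delta .$$
Therefore $Q'$ is $\theta\delta$-safe. □

### 4.3 The Exact Algorithm

The algorithm maintains a collection $\mathcal A$ of paths. A *candidate* is a system of disjoint paths formed from at most $q$ disjoint members of $\mathcal A$ by concatenating them in groups. Each concatenation adds the edge from the last vertex of one member to the first vertex of the next.

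1. Let $\mathcal A$ consist of all one-vertex paths.
2. Perform $n^2$ rounds. In each round, first list all candidates. For every box $B$ and every pattern $\pi$ with at most $q$ pairs, select the lightest candidate that lies in $B$ and has pattern $\pi$, if there is one. Then add to $\mathcal A$ all subpaths of the paths in the selected candidates.
3. Output a cheapest Steiner cycle among those obtained by cyclically concatenating $k$ disjoint members of $\mathcal A$.

**Theorem 3.** For all $k\ge2$ and $\beta\ge1$, the algorithm solves directed $k$-$\Delta_\beta$SCP optimally in time $n^{O(k^4\gamma^4)}$, where $\gamma=\beta^{\lceil\log_2 4k\rceil}$.

**Proof.** There are at most $n^3$ boxes and $n^{O(q)}$ patterns, and a candidate has at most $n^2$ subpaths. Hence $|\mathcal A|=n^{O(q)}$ throughout. A candidate is specified by a sequence of at most $q$ members of $\mathcal A$ and the positions at which a new group begins. All candidates can thus be listed in time $n^{O(q^2)}$. Since $k\le q=O(k^2\gamma^2)$, the stated time bound holds for all three steps.

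The paths $P_1,\dots,P_k$ have fewer than $n^2$ subpaths with at least one edge. Therefore some round adds no new subpath of any $P_i$. Let $\mathcal A^*$ be the collection at the beginning of this round. We claim that $\mathcal A^*$ contains every $\delta$-safe path, for every $\delta>0$.

We use induction on the least $j\ge0$ for which $\theta^j\delta$ is smaller than every edge cost. If $j=0$, a $\delta$-safe path has only one vertex and belongs to $\mathcal A^*$.

For $j>0$, let $Q$ be $\delta$-safe, and take the box $B$ from Lemma 7. Its pieces are concatenations of at most $q$ disjoint $\theta\delta$-safe paths, all of which belong to $\mathcal A^*$ by induction. Hence the system $\mathcal Q$ of all pieces of $B$ is a candidate in this round. The box contains no vertex of $Z$ outside $\mathcal Q$. By Lemma 5, $\mathcal Q$ is the lightest system in $B$ with its pattern, so it is selected. Since $Q$ is a subpath of a piece of $B$, it belongs to $\mathcal A$ after the round. The round adds no new subpath of any $P_i$, so $Q\in\mathcal A^*$. This proves the claim.

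Finally, $L(U)\le c(Z)$ for every set $U$, so each $P_i$ is $c(Z)$-safe. Thus $P_1,\dots,P_k\in\mathcal A^*$, and step 3 considers the optimal cycle $Z$. □

**Corollary 1.** Fix $k\ge2$. Directed $k$-$\Delta_\beta$SCP can be solved optimally

- in polynomial time if $\beta$ is constant,
- in quasi-polynomial time if $\beta=(\log n)^{O(1)}$,
- in time $2^{n^{o(1)}}$ if $\beta=n^{o(1)}$.

In the last case, the problem is not NP-hard unless ETH fails.

**Proof.** The time bounds follow from Theorem 3. In the last case, a polynomial reduction from 3SAT would decide formulas with $N$ variables in time $2^{N^{o(1)}}$. □

## 5 CONCLUSION

For a fixed number of terminals, the hardness of directed SCP is governed by the relaxation parameter. A constant violation of the triangle inequality, however large, leaves the problem in P. A polynomial violation, however small its exponent, gives polynomial inapproximability. Under ETH, such a violation is also necessary for NP-hardness, in the sense that $\beta=n^{o(1)}$ does not suffice. Table 1 collects the results.

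| $\beta$ | exact solution | polynomial-time approximation |
|---|---|---|
| $1$ | in P [12] | optimal |
| any constant | in P | optimal |
| $(\log_2 n)^{1+\alpha}$ | quasi-polynomial time | no constant ratio under ETH |
| $n^{o(1)}$ | time $2^{n^{o(1)}}$ | ratio $\beta^{\lceil\log_2 4k\rceil}$ |
| $n^\alpha$ | NP-hard | ratio $n^{\alpha'}$ is NP-hard for $0\le\alpha'<\alpha$ |

Table 1. Directed $k$-$\Delta_\beta$SCP for fixed $k\ge2$, where $\alpha>0$ is any constant. The ratio $\beta^{\lceil\log_2 4k\rceil}$ is achievable in every row.

Two quantitative questions remain. Can the running time for fixed $k$ be improved to $f(\beta)\,n^{O(1)}$, which would give polynomial time for some unbounded $\beta$? And what is the best ratio when $\beta$ is polynomial in $n$? For two terminals, Theorems 1 and 2 place its exponent, as a power of $\beta$, between $1$ and $2$.
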